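# Fixed-Length One-Shot Rate-Distortion-Perception Coding of Gaussian Vector Sources to Within an Absolute Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian et al. expressed the information rate-distortion-perception (RDP) function $R(D,P)$ of a Gaussian vector source through generalized reverse water-filling. They also showed that one sample can be coded with expected length at most $R+\log(R+1)+5$. We keep their assumptions: squared error, unlimited common randomness, and a perception loss given by the Kullback-Leibler divergence $D(P_{\hat X}\|P_X)$ or the squared Wasserstein-2 distance. We prove that the best fixed-length code for one sample has length $R(D,P)+\frac12\log(1+V)$ to within an absolute constant. Here $V=\sum_\ell(1-\gamma_\ell^*/\lambda_\ell)$, where $\lambda_\ell$ are the source eigenvalues and $\gamma^*_\ell$ are the water levels. The constant does not depend on the dimension, the covariance matrix, $D$ or $P$. The same formula holds for variable-length codes under perfect perception, and more generally when the perception multiplier is not too small. Without a perception constraint, variable-length codes can avoid the logarithmic term.

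## I. Introduction

The RDP function of Blau and Michaeli [2] is the least mutual information compatible with a distortion constraint and a constraint on the distribution of the reconstruction. Theis and Wagner [3] gave it an operational meaning, and Zhang et al. [4] evaluated it for a scalar Gaussian source. Qian et al. [1] solved the Gaussian vector case by a generalized reverse water-filling in which each component has its own water level; see also [5]. For the Wasserstein-2 distance, this solution has been extended to limited common randomness by Qu et al. [6] and Wang et al. [7].

These formulas are exact in the limit of many independent samples. A Gaussian vector, however, often models a whole image, and then there is only one sample to compress. For this case, [1] uses the strong functional representation lemma [8] to bound the least expected length $R^o(D,P)$:
$$R(D,P)\le R^o(D,P)\le R(D,P)+\log(R(D,P)+1)+5. \tag{1}$$
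The gap in (1) is unbounded, and the code behind it has no bound on its maximum length. Flamich et al. [9] lower the additive constant. They also determine, to within a constant, the expected length needed to simulate a prescribed channel. An RDP code, however, may use any channel that meets the two constraints.

This paper determines the one-shot fixed-length rate of every Gaussian vector source, under the assumptions of [1], to within an absolute constant. With eigenvalues $\lambda_\ell$ and water levels $\gamma_\ell^*$, the least number of messages is within an absolute constant factor of
$$\Big(1+\sum_{\ell=1}^L\Big(1-\frac{\gamma^*_\ell}{\lambda_\ell}\Big)\Big)^{1/2}\ \prod_{\ell=1}^L\Big(\frac{\lambda_\ell}{\gamma^*_\ell}\Big)^{1/2}.$$
The sum is at most $\min\{L,2R(D,P)\}$. Up to a constant, the logarithmic term of (1) is therefore at least halved, and it is bounded in each fixed dimension. The code has exactly the output distribution and the component distortions prescribed by water-filling. We also prove a converse for variable-length codes, which matches when $P=0$ or when the perception multiplier is not too small.

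Terms of the form $\frac12\log n$ are familiar from length-$n$ coding of a fixed source [10]–[12] and from simulation of memoryless channels [13], [14]. Those results are asymptotic in $n$, whereas here there is no blocklength and the spectrum is arbitrary. Without a perception constraint, Luschgy and Pagès [15] found the leading-order quantization error of Gaussian measures with regularly varying eigenvalues. Corollary 1 below gives the optimal codebook size up to a constant factor with no such condition. The dispersion results [16], [17] concern excess-distortion probability, which is a different criterion.

Several of our tools are borrowed. The converse uses a change of measure together with anti-concentration, as in [18, Lemma 47]. The decoder corrects its output distribution by a coupling, analyzed through the orthogonality principle as in [19], [20]. Talagrand's inequality [21] was applied to RDP coding in [22]. The main new step is to show that conditioning a Gaussian vector on a thin quadratic slab moves it only a bounded Wasserstein distance, although the divergence is logarithmically large. This allows a fixed message length and an exact output distribution at bounded cost.

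Section II gives the model and Section III recalls the water-filling solution. Section IV states the results, which are proved in the appendices.

*Notation:* Logarithms are natural and lengths are in nats. The Euclidean norm is $\|\cdot\|$, and $\mathcal G=\mathcal N(0,I_L)$. Products of vectors, such as $\rho u$, are taken componentwise. We write $[x]^+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants, and $C$ may change from line to line. The expression $a=b\pm c$ means $|a-b|\le c$. We do not compute these constants, so (1) may be numerically better at small rates.

## II. System Model and Preliminaries

Let $X\sim\mathcal N(0,\Sigma_X)$ take values in $\mathbb R^L$. Write $\Sigma_X=\Theta^T\Lambda\Theta$, where $\Theta$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_L)\succ0$. The whitened source is
$$Z=\Lambda^{-1/2}\Theta X\sim\mathcal G .$$

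A code consists of common randomness $K$ independent of $X$, an encoder $M=f(X,K)$, and a decoder $\hat X=g(M,K)$. Any private randomness can be included in $K$. For $D>0$ and $P\in[0,\infty]$, the code *meets* $(D,P)$ if
$$\mathbb E\|X-\hat X\|^2\le D,\qquad \phi(P_X,P_{\hat X})\le P .$$
Throughout, $\phi$ is either $D(P_{\hat X}\|P_X)$ or $W_2^2(P_X,P_{\hat X})$. The value $P=\infty$ means that there is no perception constraint.

**Definition 1 (One-Shot RDP Functions).** The *fixed-length* function $R^f(D,P)$ is the least $\log N$ for which a code with $M\in\{1,\dots,N\}$ meets $(D,P)$.

For the *variable-length* function $R^o(D,P)$, the messages form a binary prefix-free set for each value of $K$. This set may consist of the empty string alone. Then $R^o(D,P)$ is the infimum of $\mathbb E[\mathrm{len}(M)]$ over codes meeting $(D,P)$, where each bit counts $\log2$.

By these definitions, $R^o\le R^f+\log 2$. We will use Talagrand's inequality [21]: for every distribution $Q$ on $\mathbb R^L$,
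$$W_2^2(Q,\mathcal G)\le 2D(Q\|\mathcal G). \tag{2}$$

## III. Generalized Reverse Water-Filling

Define
$$D_\ell(\gamma,\hat\lambda)=\lambda_\ell-2\sqrt{\hat\lambda(\lambda_\ell-\gamma)}+\hat\lambda .$$
For the KL divergence and the Wasserstein-2 distance, respectively, define
$$P_\ell(\hat\lambda)=\frac12\Big(\frac{\hat\lambda}{\lambda_\ell}-1+\log\frac{\lambda_\ell}{\hat\lambda}\Big),\qquad P_\ell(\hat\lambda)=\Big(\sqrt{\lambda_\ell}-\sqrt{\hat\lambda}\Big)^2 .$$

**Theorem 1 (Qian et al. [1, Theorems 3 and 5]).** *The information RDP function is the value of the convex program*
$$\begin{aligned}R(D,P)=\min_{0<\gamma_\ell\le\lambda_\ell,\ \hat\lambda_\ell\ge0}\ &\frac12\sum_{\ell}\log\frac{\lambda_\ell}{\gamma_\ell}\\ \text{s.t. }&\sum_\ell D_\ell(\gamma_\ell,\hat\lambda_\ell)\le D,\quad \sum_\ell P_\ell(\hat\lambda_\ell)\le P .\end{aligned}\tag{3}$$

Let $(\gamma^*,\hat\lambda^*)$ be a minimizer. The water levels $\gamma^*_\ell$ are unique, because the objective is strictly convex in $\gamma$. The optimal test channel has correlation coefficients $\rho_\ell=\sqrt{1-\gamma_\ell^*/\lambda_\ell}$. We define the *effective dimension*
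$$V(D,P)=\sum_{\ell=1}^L\rho_\ell^2=\sum_{\ell=1}^L\Big(1-\frac{\gamma^*_\ell}{\lambda_\ell}\Big). \tag{4}$$
A component of rate $r$ contributes $1-e^{-2r}$. Hence $V(D,P)\le\min\{L,2R(D,P)\}$.

Suppose that $P>0$ and both constraints are active. By [1, Theorems 4 and 6], both hold with equality, all $\rho_\ell$ and $\hat\lambda_\ell^*$ are positive, and there are multipliers $\nu_1,\nu_2>0$. The first-order conditions can be written as
$$2\nu_1\sqrt{\lambda_\ell\hat\lambda^*_\ell}=\frac{\rho_\ell}{1-\rho_\ell^2},\qquad \nu_1\hat\lambda^*_\ell+\nu_2\hat\lambda_\ell^*P_\ell'(\hat\lambda^*_\ell)=\frac{\rho_\ell^2}{2(1-\rho_\ell^2)}. \tag{5}$$
If $P=0$ and $D<2\sum_\ell\lambda_\ell$, then $\hat\lambda^*_\ell=\lambda_\ell$, the distortion constraint holds with equality, and the first equation in (5) holds for some $\nu_1>0$ [1, Corollary 1].

## IV. One-Shot Rate-Distortion-Perception Function

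### A. Exact Gaussian Reconstruction with Few Messages

For $\rho\in[0,1)^L$, put
$$I(\rho)=-\frac12\sum_\ell\log(1-\rho_\ell^2),\qquad \Phi(\rho)=I(\rho)+\frac12\log(1+\|\rho\|^2).$$
The first result gives the cost of reproducing the output distribution and the cross-covariance of a Gaussian test channel.

**Theorem 2.** *There is an absolute constant $c$ such that the following hold for all $L$ and all $\rho\in[0,1)^L$, for the source $Z\sim\mathcal G$ with unlimited common randomness.*

1. *There is a code with $N$ messages, $\log N\le\Phi(\rho)+c$, whose output $U$ satisfies $U\sim\mathcal G$ and $\mathbb E[ZU^T]=\mathrm{diag}(\rho)$.*
2. *If a code with $N$ messages has an output $\mu$ satisfying*
$$\sum_{\ell=1}^L\frac{\mathbb E(Z_\ell-\mu_\ell)^2}{1-\rho_\ell^2}\le L, \tag{6}$$
*then $\log N\ge\Phi(\rho)-c$.*

*Proof:* See Appendix B. ∎

For any output $U$ as in part 1, the vector $\mu=\rho U$ satisfies (6). The two parts therefore match.

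### B. Fixed-Length RDP Function

**Theorem 3.** *There is an absolute constant $c$ such that, in the model of Section II, for all $L$, $\Sigma_X\succ0$, $D>0$ and $P\in[0,\infty]$, and for either perception metric,*
$$R^f(D,P)=R(D,P)+\frac12\log\big(1+V(D,P)\big)\pm c . \tag{7}$$

*Proof:* See Appendix C. ∎

The theorem covers all the regimes of [1], whichever constraints are active. Applied to $n$ independent samples with budgets $(nD,nP)$, it gives the total length
$$nR(D,P)+\tfrac12\log(1+nV(D,P))\pm c\qquad\text{for every }n\ge1 .$$
This also holds under the per-sample perception constraint of [1], since the converse uses only one-dimensional marginals and the code has independent output components. Dividing by $n$ recovers the asymptotic characterization in [1].

As $c$ does not depend on $L$, the case $P=\infty$ extends to ordinary quantization in infinite dimension.

**Corollary 1.** *Let $X$ be a centered Gaussian element of a separable Hilbert space, with nonzero covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $0<D<\sum_\ell\lambda_\ell$, and let $\theta$ solve $\sum_\ell\min\{\lambda_\ell,\theta\}=D$. The least size of a deterministic quantizer with mean squared error at most $D$ is within an absolute constant factor of*
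$$\Big(1+\sum_{\lambda_\ell>\theta}(1-\theta/\lambda_\ell)\Big)^{1/2}\prod_{\lambda_\ell>\theta}(\lambda_\ell/\theta)^{1/2}.$$

*Proof:* See Appendix C. ∎

### C. Variable-Length RDP Function

For variable-length codes, the strength of the perception constraint matters. If $P>0$ and both constraints are active, set
$$\kappa=\min\{1,\nu_2\}\ \text{ for the KL divergence},\qquad \kappa=\min\{1,\nu_2/\nu_1\}\ \text{ for }W_2^2 .$$
Set $\kappa=1$ if $P=0$, and $\kappa=0$ in all other cases. Let $k$ be the number of components with $\gamma^*_\ell<\lambda_\ell/2$.

**Theorem 4.** *Under the assumptions of Theorem 3, write $R=R(D,P)$ and $V=V(D,P)$. Then*
$$R^o(D,P)\le R+\tfrac12\log(1+V)+c, \tag{8}$$
$$R^o(D,P)\ge R+\min\big\{\tfrac12\log(1+V),\ \kappa V/8\big\}-c, \tag{9}$$
$$R^o(D,P)\ge R+\tfrac12\log(1+k)-c. \tag{10}$$
*In particular, (7) holds with $R^o$ in place of $R^f$ if $P=0$ or $\kappa V\ge4\log(1+V)$.*

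*Proof:* See Appendix D. ∎

The last assertion is false without some condition.

**Proposition 1.** *Fix $r>0$, and let $\Sigma_X=I_L$ and $D=Le^{-2r/L}$, so that $R(D,\infty)=r$. As $L\to\infty$, we have $V(D,\infty)\to2r$ but $R^o(D,\infty)\to r$.*

*Proof:* See Appendix D. ∎

The code in this example outputs zero most of the time and occasionally sends a long message. A sufficiently strong perception constraint prevents this saving.

### D. Perceptually Perfect Reconstruction

**Corollary 2.** *Let $0<D<2\sum_\ell\lambda_\ell$, let $\nu_1$ be the multiplier for $P=0$, and put $b_\ell=\frac12\big(1+\sqrt{1+16\nu_1^2\lambda_\ell^2}\big)$. Both $R^f(D,0)$ and $R^o(D,0)$ equal*
$$\frac12\sum_\ell\log b_\ell+\frac12\log\Big(1+\sum_\ell(1-b_\ell^{-1})\Big)\pm c .$$
*Two special cases follow.*

1. *(High distortion.) If all $b_\ell\le2$, both equal $R(D,0)+\frac12\log(1+R(D,0))\pm c$.*
2. *(Low distortion.) If all $b_\ell\ge2$, both equal $R(D,0)+\frac12\log L\pm c$.*

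*Proof:* The first equation in (5) gives $\gamma^*_\ell=\lambda_\ell/b_\ell$. Apply Theorems 3 and 4. In the first case $R\le V\le2R$, and in the second $L/2\le V\le L$. ∎

In the first case $R(D,0)$ can be arbitrarily large. Together with (8), this shows that the best coefficient of $\log(R+1)$ in a bound of the form (1), valid for all Gaussian vector sources, is exactly $\frac12$.

## V. Conclusions

With squared error and unlimited common randomness, the water levels of [1] determine the one-shot fixed-length RDP function of every Gaussian vector source to within an absolute constant, for both perception metrics. They also determine the variable-length function under the conditions of Theorem 4. We have not determined the variable-length function to this accuracy when the perception multiplier is very small and $k$ is much smaller than $V$. One-shot coding with limited common randomness is not treated here.

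## Appendix A: Gaussian Vectors in Quadratic Slabs

Fix $\rho\in[0,1)^L$ and write
$$s_\ell=\sqrt{1-\rho_\ell^2},\quad I=I(\rho),\quad V=\|\rho\|^2,\quad \mathcal H=\{\ell:\rho_\ell^2>\tfrac12\},\quad k=|\mathcal H|\le2V .$$
For $\mu\in\mathbb R^L$, let $Q_\mu=\mathcal N(\mu,\mathrm{diag}(s^2))$, and define
$$\iota(z,\mu)=\log\frac{dQ_\mu}{d\mathcal G}(z)=I+\frac12\sum_\ell\Big(z_\ell^2-\frac{(z_\ell-\mu_\ell)^2}{s_\ell^2}\Big), \tag{11}$$
$$v(\mu)=k+\sum_{\ell\notin\mathcal H}\mu_\ell^2,\qquad F_\mu(\xi)=\sum_\ell\Big(s_\ell\mu_\ell\xi_\ell-\frac{\rho_\ell^2}{2}(\xi_\ell^2-1)\Big).$$
Expanding the squares gives
$$\iota(z,\rho u)=\iota(u,\rho z),\qquad \iota(\mu+s\xi,\mu)=I+\frac{\|\mu\|^2-V}{2}+F_\mu(\xi). \tag{12}$$
Likewise, for any square-integrable $U$ jointly distributed with $Z\sim\mathcal G$,
$$\mathbb E\,\iota(Z,\rho U)=I+\sum_\ell\Big(\frac{\rho_\ell}{s_\ell^2}\big(\mathbb E[Z_\ell U_\ell]-\rho_\ell\big)-\frac{\rho_\ell^2}{2s_\ell^2}\big(\mathbb E U_\ell^2-1\big)\Big). \tag{13}$$

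**Lemma 1.** *Let $\xi\sim\mathcal G$, let $\mathcal J$ be an interval of length one, and let $p=\mathbb P(F_\mu(\xi)\in\mathcal J)$. There are absolute constants $C,V_0$ such that:*

1. *$p\le C/\sqrt{1+v(\mu)}$.*
2. *Suppose that $V\ge V_0$, $v(\mu)\ge V/2$, $\|\mu\|^2\le2V$, and $\mathcal J\subset[-y,y]$ with $y\le V^{2/3}$. Then*
$$p\ge V^{-1/2}e^{-C(1+y^2/V)}. \tag{14}$$
*Moreover, every distribution $\tilde Q$ with $d\tilde Q/d\mathcal G\le(e/p)\mathbb 1\{F_\mu\in\mathcal J\}$ satisfies*
$$W_2^2(\tilde Q,\mathcal G)\le C(1+y^2/V). \tag{15}$$

*Proof:* Write $v=v(\mu)$ and $a=s\mu$. We may assume $v\ge4$.

*Step 1: Decomposition.* We split $\xi$ into a real variable $\eta$ and an independent remainder $\omega$ such that
$$F_\mu=\alpha(\omega)+\beta(\omega)\eta-\zeta(\omega)\eta^2,\qquad 0\le\zeta\le\tfrac12,\qquad \mathbb P\big(|\beta|<\sqrt v/4\big)\le C/v. \tag{16}$$

Suppose first that $\|a\|^2\ge v/4$. Put $\theta=a/\|a\|$, $\eta=\langle\xi,\theta\rangle$ and $\omega=\xi-\eta\theta$. Then
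$$\beta=\|a\|-\langle\rho^2\theta,\omega\rangle,\qquad\zeta=\tfrac12\langle\theta,\rho^2\theta\rangle .$$
Here $\beta$ has mean at least $\sqrt v/2$ and variance at most one, so Chebyshev's inequality gives (16).

Suppose next that $\|a\|^2<v/4$. Since $\|a\|^2\ge(v-k)/2$, we have $k>v/2$. Put $\theta=\xi_{\mathcal H}/\|\xi_{\mathcal H}\|$, $\eta=\|\xi_{\mathcal H}\|-\sqrt k$ and $\omega=(\theta,\xi_{\mathcal H^c})$. Then
$$\beta=\langle a_{\mathcal H},\theta\rangle-\sqrt k\,\langle\theta,\rho_{\mathcal H}^2\theta\rangle,\qquad\zeta=\tfrac12\langle\theta,\rho_{\mathcal H}^2\theta\rangle .$$
The first term of $\beta$ has second moment at most $\|a\|^2/k\le\frac12$. The subtracted term is at least $\sqrt k/2\ge\sqrt{v/8}$. Again (16) follows.

In both cases, changing $\eta$ by $\delta$ with $\omega$ fixed moves $\xi$ a distance $|\delta|$. Also, the density of $\eta$ satisfies
$$f_\eta(t)\le Ce^{-t^2/4}\ \ (t\in\mathbb R),\qquad f_\eta(t)\ge C^{-1}e^{-Ct^2}\ \ (|t|\le\sqrt v/4). \tag{17}$$
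In the first case $\eta$ is standard normal. In the second, the chi density with $k\ge3$ degrees of freedom has its mode at $\sqrt{k-1}$, where Stirling's formula bounds it above and below by absolute constants. The second derivative of its logarithm at $r$ is $-1-(k-1)/r^2$. This is at most $-1$ everywhere and at least $-5$ for $r\ge\sqrt k/2$, which gives (17).

*Step 2: Upper bound on $p$.* Let
$$h(\omega)=\mathbb E\big[e^{\eta^2/8}\mathbb 1\{F_\mu\in\mathcal J\}\,\big|\,\omega\big].$$
On $|\eta|\le|\beta|/2$, the function $F_\mu$ is monotone in $\eta$, with absolute slope between $|\beta|/2$ and $2|\beta|$. The preimage of $\mathcal J$ in this range has length at most $2/|\beta|$. By (17), the remaining range contributes at most $C\int_{|t|>|\beta|/2}e^{-t^2/8}dt$, and $h\le C$ always. Thus $h\le C/(1+|\beta|)$, and (16) yields
$$\mathbb Eh^2\le C/v. \tag{18}$$
Since $p\le\mathbb Eh$, part 1 follows.

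*Step 3: Lower bound on $p$.* Under the hypotheses of part 2,
$$\mathbb EF_\mu^2=\|a\|^2+\tfrac12\sum_\ell\rho_\ell^4\le3V,\qquad\mathbb E\beta^2\le CV,\qquad\mathbb E\eta^4\le C .$$
Hence $\mathbb E\alpha^2\le CV$. For large $V_0$, with probability at least $\frac12$,
$$|\alpha|\le C\sqrt V,\qquad \sqrt V/6\le|\beta|\le C\sqrt V .$$
Fix such an $\omega$, and put $r=2(y+|\alpha|)/|\beta|\le C(1+y/\sqrt V)$. Since $y\le V^{2/3}$, for large $V_0$ we have
$$r\le\sqrt V/12\le\min\{|\beta|/2,\ \sqrt v/4\}.$$
By the slope bounds in Step 2, $F_\mu$ covers $[-y,y]$ as $\eta$ ranges over $[-r,r]$. The preimage of $\mathcal J$ there has length at least $1/(2|\beta|)$. The lower bound in (17) now gives (14).

*Step 4: Transport bound.* Let $(\tilde\eta,\tilde\omega)$ be the coordinates of a vector with distribution $\tilde Q$. The density of $\tilde\omega$ relative to $P_\omega$ is at most $eh/p$, and $\mathbb Ee^{\tilde\eta^2/8}\le e\,\mathbb Eh/p$. Jensen's inequality, (14) and (18) give
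$$D(P_{\tilde\omega}\|P_\omega)\le\log\frac{e^2\,\mathbb Eh^2}{p^2}\le C\Big(1+\frac{y^2}V\Big),\qquad \mathbb E\tilde\eta^2\le8\log\frac{e\,\mathbb Eh}{p}\le C\Big(1+\frac{y^2}V\Big).$$
Replace $\tilde\eta$ by an independent copy of $\eta$. The mean squared displacement is at most $2\mathbb E\tilde\eta^2+C$. The resulting vector has divergence $D(P_{\tilde\omega}\|P_\omega)$ from $\mathcal G$. Inequality (2) and the triangle inequality prove (15). ∎

Let $Z\sim\mathcal G$. Changing measure, using (12), and summing part 1 over unit intervals gives, for all $\mu$ and $t$,
$$\mathbb P(\iota(Z,\mu)>t)=\mathbb E_{Q_\mu}\big[e^{-\iota}\mathbb 1\{\iota>t\}\big]\le\frac{Ce^{-t}}{\sqrt{1+v(\mu)}}. \tag{19}$$

## Appendix B: Proof of Theorem 2

### A. Converse

Since $\mathbb Ee^{\iota(Z,\mu)}=1$, Jensen's inequality gives, for any points $\mu^{(1)},\dots,\mu^{(N)}$,
$$\mathbb E\max_m\iota(Z,\mu^{(m)})\le\log N. \tag{20}$$

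**Lemma 2.** *If $\log N\ge I$, then*
$$\mathbb E\max_m\iota(Z,\mu^{(m)})\le\log N-\tfrac12\log(1+V)+C .$$

*Proof:* By (20) we may assume $V\ge1$. Put $\psi(z)=\frac12[\|z_{\mathcal H}\|^2-V/4]^+$ if $k<V/8$, and $\psi=0$ otherwise. In the former case, use $[x-b]^+\le x^2/(4b)$ with $x=\|Z_{\mathcal H}\|^2-k$ and $b=V/4-k\ge V/8$. This gives $\mathbb E\psi(Z)\le2k/V\le\frac14$.

We claim that for every $\mu$ and every $t\ge I-V/8$,
$$\mathbb P\big(\iota(Z,\mu)-\psi(Z)>t\big)\le\frac{Ce^{-t}}{\sqrt{1+V}}. \tag{21}$$
If $v(\mu)\ge V/8$, this follows from (19). Otherwise $k<V/8$, and (11) gives
$$\iota(z,\mu)-\psi(z)\le I+\frac V8+T(z),\qquad T(z)=\frac12\sum_{\ell\notin\mathcal H}\Big(z_\ell^2-\frac{(z_\ell-\mu_\ell)^2}{s_\ell^2}\Big).$$
Under $Q_\mu$, the mean of $T$ is
$$\frac12\sum_{\ell\notin\mathcal H}(\mu_\ell^2-\rho_\ell^2)\le\frac{v(\mu)-V}2\le-\frac{7V}{16},$$
and its variance is at most $v(\mu)+V/2\le V$. The event in (21) implies both $\iota>t$ and $T>-V/4$. By a change of measure and Chebyshev's inequality, its probability is at most
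$$e^{-t}Q_\mu(T>-V/4)\le29e^{-t}/V .$$
This proves (21).

Let $t_0=\log N-\frac12\log(1+V)+1$. Since $\frac12\log(1+V)\le1+V/8$, we have $t_0\ge I-V/8$. The union bound gives
$$\mathbb E\max_m\iota(Z,\mu^{(m)})\le\frac14+t_0+\int_{t_0}^\infty\frac{CNe^{-t}}{\sqrt{1+V}}\,dt\le t_0+C .\qquad∎$$

Now consider a code as in part 2 of Theorem 2. By (11), condition (6) says that $\mathbb E\iota(Z,\mu)\ge I$. Given $K$, the output takes at most $N$ values and $Z$ still has distribution $\mathcal G$. Thus (20) gives $\log N\ge I$. Lemma 2 then gives $\log N\ge\Phi(\rho)-C$.

### B. A Code with Bounded Loss

**Lemma 3.** *There is an absolute constant $C_1$ such that, for every $\rho\in[0,1)^L$, some code with $\log N\le\Phi(\rho)+C_1$ has an output $U\sim\mathcal G$ with $\mathbb E\iota(Z,\rho U)\ge I-C_1$.*

*Proof:* Write $\|x\|_*^2=\sum_\ell x_\ell^2/s_\ell^2$, and let
$$N=\lceil e^I\sqrt V\rceil+\lceil e^I\rceil ,$$
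so that $I\le\log N\le\Phi(\rho)+C$. We first construct a code with $N$ messages whose output $\mu$ has two properties:

- (a) $\mathbb E\iota(Z,\mu)\ge I-C$.
- (b) The distribution of $\mu$ has a coupling with $U\sim\mathcal G$ such that $\mathbb E\|\mu-\rho U\|_*^2\le C$.

*Step 1: A backup quantizer $q$.* For $\ell\notin\mathcal H$, set $q_\ell=0$. For $\ell\in\mathcal H$, let $m_\ell\ge1$ be the largest integer with $2m_\ell-1\le1/s_\ell$, so that $1/m_\ell\le3s_\ell$. Apply the map $x\mapsto x/(1+|x|)$ to $z_\ell$, round toward zero to a multiple of $1/m_\ell$, and apply the inverse map. The result $q_\ell$ takes $2m_\ell-1$ values. The map has derivative at least $(1+|z_\ell|)^{-2}$ between $q_\ell$ and $z_\ell$, so
$$|z_\ell-q_\ell|\le3s_\ell(1+|z_\ell|)^2 .$$

The vector $q(z)$ takes at most $e^I$ values. Put $B(z)=\sum_\ell\rho_\ell^2(1+|z_\ell|)^4$. Checking the components in $\mathcal H$ and outside $\mathcal H$ separately, we obtain, for $\xi'\sim\mathcal G$,
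$$\begin{aligned}I-\iota(z,q(z))&\le CB(z),\\ \mathbb E\|q(z)-\rho(\rho z+s\xi')\|_*^2=\|q(z)-\rho^2z\|_*^2+V&\le CB(z).\end{aligned}\tag{22}$$
Minkowski's inequality gives $(\mathbb EB(Z)^2)^{1/2}\le CV$.

If $V<V_0$, the code always uses $\mu=q(Z)$. In Step 2 we assume $V\ge V_0$, enlarging the absolute constant $V_0$ when needed.

*Step 2: The main codebook.* The common randomness supplies $\lceil e^I\sqrt V\rceil$ independent codewords with distribution $\mathcal G$. Put
$$d(z)=\frac{\|\rho z\|^2-V}{2\sqrt V},\qquad\text{so that}\quad\mathbb Ed(Z)^2\le\tfrac12 .$$
Call $z$ *typical* if $|d(z)|\le V^{1/8}$ and $v(\rho z)\ge V/2$. By Rosenthal's inequality, the sum of $\rho_\ell^2(Z_\ell^2-1)$ over any set of indices has $L^{16}$ norm at most $C\sqrt V$. Also, $\mathbb Ev(\rho Z)\ge V$. By Markov's inequality, $Z$ is atypical with probability at most $CV^{-2}$.

For typical $z$ and integers $0\le j\le\sqrt V$, define the disjoint slabs
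$$A_j(z)=\{u:\ I-j-1\le\iota(z,\rho u)<I-j\}.$$
The encoder finds the least index $J$ such that $A_J(z)$ contains a codeword. It sends the first codeword $u$ in that slab, and the output is $\mu=\rho u$. If $z$ is atypical or no slab contains a codeword, it sends $\mu=q(z)$.

Write $u=\rho z+s\xi$ and $d=d(z)$. By (12), the condition $u\in A_j(z)$ places $F_{\rho z}(\xi)$ in a unit interval inside $[-y,y]$, where $y=(|d|+2)\sqrt V\le V^{2/3}$. Typicality also gives $\|\rho z\|^2\le2V$. Part 2 of Lemma 1 therefore applies, and
$$p_j:=Q_{\rho z}(A_j(z))\ge V^{-1/2}e^{-C(1+d^2)},\qquad\mathcal G(A_j(z))\ge e^{j-I}p_j .$$
It follows that
$$\mathbb P\big(A_j(z)\text{ contains no codeword}\big)\le\exp\big(-e^{\,j-C(1+d^2)}\big). \tag{23}$$

Let $\mathcal E$ be the event that the backup quantizer is used. Taking $j=\lfloor\sqrt V\rfloor$ in (23) and using $d^2\le V^{1/4}$ gives $\mathbb P(\mathcal E)\le CV^{-2}$. By the Cauchy-Schwarz inequality,
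$$\mathbb E[B(Z)\mathbb 1_{\mathcal E}]\le C. \tag{24}$$
This also holds when $V<V_0$, where $\mathcal E$ is the sure event.

*Step 3: Property (a).* Summing (23) over $j$ gives $\mathbb E[J\mathbb 1_{\mathcal E^c}\mid Z]\le C(1+d(Z)^2)$. On $\mathcal E^c$ we have $I-\iota(Z,\mu)\le J+1$. Together with (22) and (24), this proves (a).

*Step 4: Property (b).* Condition on $Z=z$, on $\mathcal E^c$ and on $J=j$. The selected codeword has distribution $\mathcal G(\,\cdot\mid A_j(z))$. Relative to $Q_{\rho z}$, its density is proportional to $e^{-\iota}$ on the slab, and hence is at most $e/p_j$. Thus (15) applies to the corresponding vector $\xi$. We can couple $\xi$ with $\xi'\sim\mathcal G$ at conditional mean squared distance at most $C(1+d(z)^2)$. On $\mathcal E$, draw $\xi'\sim\mathcal G$ independently.

Under each of these conditionings, $\xi'$ has distribution $\mathcal G$. It is therefore independent of $Z$, and $U=\rho Z+s\xi'$ has distribution $\mathcal G$. On $\mathcal E^c$,
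$$\|\mu-\rho U\|_*^2=\|\rho(\xi-\xi')\|^2\le\|\xi-\xi'\|^2 .$$
On $\mathcal E$ we use (22) and (24). This proves (b).

*Step 5: The final decoder.* The vector $U$ of Step 4 depends on $Z$, so we keep only the joint distribution of $(\mu,U)$. The decoder draws $U$ from $P_{U|\mu}$ using fresh randomness. Then $U\sim\mathcal G$, the bound in (b) still holds, and $Z\leftrightarrow\mu\leftrightarrow U$ is a Markov chain.

Let $\tilde\mu=\mathbb E[Z\mid\mu]$. By (11) and the orthogonality principle, both $\mu'=\mu$ and $\mu'=\rho U$ satisfy
$$\mathbb E\iota(Z,\mu')=\mathbb E\iota(Z,\tilde\mu)-\tfrac12\mathbb E\|\mu'-\tilde\mu\|_*^2. \tag{25}$$
Given the codebook, $\tilde\mu$ takes at most $N$ values. Lemma 2 therefore gives $\mathbb E\iota(Z,\tilde\mu)\le I+C$.

Now (a) and (25) with $\mu'=\mu$ yield
$$\mathbb E\|\mu-\tilde\mu\|_*^2\le C,\qquad\mathbb E\iota(Z,\tilde\mu)\ge I-C .$$
By (b) and the triangle inequality, $\mathbb E\|\rho U-\tilde\mu\|_*^2\le C$. Finally, (25) with $\mu'=\rho U$ gives $\mathbb E\iota(Z,\rho U)\ge I-C$. ∎

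### C. Removing the Loss

Fix $\rho$. Let $\mathcal A$ be the set of vectors $(\mathbb E[Z_\ell U_\ell])_{\ell=1}^L$ attained by codes with output $U\sim\mathcal G$ and
$$\log N\le\Phi(\rho)+2C_1+2 .$$
The set $\mathcal A$ is convex, because the common randomness can choose between codes. We claim that for each nonzero $w\in[0,\infty)^L$, some $a\in\mathcal A$ satisfies $\langle w,a\rangle>\langle w,\rho\rangle$.

For $t\ge0$, define $\rho'\in[0,1)^L$ by $\rho'_\ell/(1-\rho_\ell'^2)=tw_\ell$. Equivalently, $\nabla I(\rho')=tw$. The quantity $t\langle w,\rho'-\rho\rangle$ is continuous in $t$, vanishes at $t=0$, and tends to infinity. Choose $t$ so that it equals $C_1+1$.

Apply Lemma 3 to $\rho'$. By (13), the resulting correlation vector $a$ satisfies $t\langle w,a-\rho'\rangle\ge-C_1$. Hence $t\langle w,a-\rho\rangle\ge1$.

It remains to check the size of this code. Put $\delta=\|\rho-\rho'\|$. The Hessian of $I(\cdot)$ dominates the identity, so
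$$I(\rho)\ge I(\rho')-(C_1+1)+\delta^2/2 .$$
Also, $\sqrt{1+\|\rho'\|^2}\le(1+\delta)\sqrt{1+\|\rho\|^2}$. Therefore
$$\Phi(\rho')\le\Phi(\rho)+C_1+1+\delta-\delta^2/2\le\Phi(\rho)+C_1+2 .$$
Thus $a\in\mathcal A$, and the claim follows.

If $\mathcal A$ were disjoint from $\rho+(0,\infty)^L$, a separating hyperplane would contradict the claim. So some $a\in\mathcal A$ has $a_\ell>\rho_\ell$ for all $\ell$. In the corresponding code, replace $U_\ell$ by
$$(\rho_\ell/a_\ell)U_\ell+\sqrt{1-\rho_\ell^2/a_\ell^2}\;G_\ell,$$
where $G\sim\mathcal G$ is independent of everything else. The output still has distribution $\mathcal G$, and now $\mathbb E[Z_\ell U_\ell]=\rho_\ell$.

Finally, multiply the source and the output componentwise by the same shared vector of independent uniform signs. This makes the off-diagonal entries of $\mathbb E[ZU^T]$ zero and preserves the other properties. Part 1 of Theorem 2 follows. ∎

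## Appendix C: Proofs of Theorem 3 and Corollary 1

Take $\rho_\ell=\sqrt{1-\gamma^*_\ell/\lambda_\ell}$, so that $\Phi(\rho)=R(D,P)+\frac12\log(1+V(D,P))$.

### A. Achievability

Let $U$ be the output given by part 1 of Theorem 2, and put $\hat X=\Theta^T\mathrm{diag}(\hat\lambda^*)^{1/2}U$. The distortion of the $\ell$-th component is $D_\ell(\gamma_\ell^*,\hat\lambda_\ell^*)$. The vector $\Theta\hat X$ has independent $\mathcal N(0,\hat\lambda^*_\ell)$ components, so the perception loss is $\sum_\ell P_\ell(\hat\lambda_\ell^*)$. The code therefore meets $(D,P)$.

### B. Converse

Consider any code meeting $(D,P)$, and define
$$Y=\Theta\hat X,\qquad\mu=\mathbb E[Z\mid M,K],\qquad\gamma_\ell=\lambda_\ell\,\mathbb E(Z_\ell-\mu_\ell)^2,\qquad\hat\lambda_\ell=\mathbb EY_\ell^2 .$$
Since $\mathbb E[Z_\ell Y_\ell]=\mathbb E[\mu_\ell Y_\ell]$, the Cauchy-Schwarz inequality gives $\sum_\ell D_\ell(\gamma_\ell,\hat\lambda_\ell)\le D$.

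The vector $\Theta X$ has independent components, so either perception loss is at least the sum of the losses of the marginals. The $\ell$-th marginal loss is at least $P_\ell(\hat\lambda_\ell)$. This follows from the maximum-entropy property of the Gaussian for the KL divergence, and from the triangle inequality in $L^2$ for $W_2^2$. Hence $\sum_\ell P_\ell(\hat\lambda_\ell)\le P$.

By convexity, the segment from $(\gamma^*,\hat\lambda^*)$ toward $(\gamma,\hat\lambda)$ is feasible for (3). The derivative of the objective at $\gamma^*$ in this direction is nonnegative, which means that
$$\sum_\ell\gamma_\ell/\gamma^*_\ell\le L. \tag{26}$$
This is (6), and part 2 of Theorem 2 completes the proof of Theorem 3. ∎

### C. Proof of Corollary 1

Only finitely many eigenvalues exceed $\theta$. Apply Theorem 3 with $P=\infty$ to these components at water level $\theta$, and reconstruct the others by zero. Some fixed value of $K$ gives distortion at most $D$. This proves the upper bound.

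In finite dimension, the lower bound is part of Theorem 3. In infinite dimension, project a quantizer onto the first $L$ eigendirections and use nearest-neighbor encoding. The distortion remains at most $D$, so Theorem 3 applies. For large $L$, the water level $\theta_L$ solves $\sum_{\ell\le L}\min\{\lambda_\ell,\theta_L\}=D$ and decreases to $\theta$. Letting $L\to\infty$ proves the lower bound. ∎

## Appendix D: Proofs of Theorem 4 and Proposition 1

### A. Proof of (8) and (10)

Inequality (8) follows from $R^o\le R^f+\log2$. For the lower bounds, take $\rho$ as in Appendix C, so that $I=R$.

Fix a value of $K$, and associate a point $\mu^{(m)}$ with each message $m$. By (19), the union bound and Kraft's inequality,
$$\mathbb P\Big(\sup_m\big[\iota(Z,\mu^{(m)})-\mathrm{len}(m)+\tfrac12\log(1+v(\mu^{(m)}))\big]>t\Big)\le Ce^{-t}.$$
Integrate over $t\ge0$ and average over $K$. For every square-integrable function $\mu$ of $(M,K)$, this gives
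$$\mathbb E[\mathrm{len}(M)]\ge\mathbb E\iota(Z,\mu)+\tfrac12\mathbb E\log(1+v(\mu))-C. \tag{27}$$
For a code meeting $(D,P)$ and $\mu=\mathbb E[Z\mid M,K]$, inequality (26) gives $\mathbb E\iota(Z,\mu)\ge R$. Since $v(\mu)\ge k$, (10) follows.

### B. Proof of (9)

By (10), we may assume $\kappa>0$ and $V>0$. For a code meeting $(D,P)$, put
$$U_\ell=(\Theta\hat X)_\ell\big/\sqrt{\hat\lambda_\ell^*},\qquad a_\ell=\mathbb E[Z_\ell U_\ell],\qquad m_\ell=\mathbb EU_\ell^2 .$$
Let $W^2$ be the minimum of $\mathbb E\|\rho(U-G)\|^2$ over couplings of $U$ with $G\sim\mathcal G$. We first show that
$$\mathbb E\iota(Z,\rho U)\ge R+\kappa W^2/2. \tag{28}$$

Since the constraints in (3) hold with equality at the minimizer, direct expansion gives
$$\mathbb E\|X-\hat X\|^2-D=\sum_\ell\Big(\hat\lambda^*_\ell(m_\ell-1)-2\sqrt{\lambda_\ell\hat\lambda^*_\ell}\,(a_\ell-\rho_\ell)\Big), \tag{29}$$
$$\phi(P_X,P_{\hat X})-P=\sum_\ell\hat\lambda^*_\ell P'_\ell(\hat\lambda^*_\ell)(m_\ell-1)+\Delta. \tag{30}$$
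Here $\Delta=D(P_U\|\mathcal G)$ for the KL divergence. For the Wasserstein-2 distance,
$$\Delta=\min\ \sum_\ell\sqrt{\lambda_\ell\hat\lambda^*_\ell}\;\mathbb E(U_\ell-G_\ell)^2,$$
with the minimum taken over couplings of $U$ with $G\sim\mathcal G$.

Suppose $P>0$. Add $\nu_1$ times (29) and $\nu_2$ times (30) to (13). By (5), the terms in $a_\ell-\rho_\ell$ and $m_\ell-1$ cancel. The left sides of (29) and (30) are nonpositive, so
$$\mathbb E\iota(Z,\rho U)\ge R+\nu_2\Delta .$$
For the KL divergence, (2) gives $\Delta\ge W^2/2$. For $W_2^2$, the first equation in (5) gives $\sqrt{\lambda_\ell\hat\lambda_\ell^*}\ge\rho_\ell^2/(2\nu_1)$, and hence $\Delta\ge W^2/(2\nu_1)$. In both cases (28) follows.

If $P=0$, then $U\sim\mathcal G$, so $m_\ell=1$ and $W=0$. Then (28) follows from (13), (29) and the first equation in (5).

Next let $p=\mathbb P(v(\rho U)<V/16)$. We claim that
$$W^2\ge pV/4-1. \tag{31}$$
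We may assume $p>0$. Then $k<V/16$, so $V':=\sum_{\ell\notin\mathcal H}\rho_\ell^2>15V/16$. Put $H(u)=(\sum_{\ell\notin\mathcal H}\rho_\ell^2u_\ell^2)^{1/2}$. On the event defining $p$,
$$\sqrt{V'}-H(U)\ge\tfrac14(\sqrt{15}-1)\sqrt V\ge\sqrt{V/2}.$$
On the other hand, $|H(U)-H(G)|\le\|\rho(U-G)\|$, and
$$\mathbb E\big(H(G)-\sqrt{V'}\big)^2\le\frac{\mathrm{Var}(H(G)^2)}{V'}=\frac{2}{V'}\sum_{\ell\notin\mathcal H}\rho_\ell^4\le1 .$$
Thus $pV/2\le2W^2+2$, which is (31).

Apply (27) with $\mu=\rho U$, and use (28) and (31):
$$\mathbb E[\mathrm{len}(M)]\ge R+p\,\frac{\kappa V}8+\frac{1-p}2\log(1+V)-C .$$
This proves (9). The last assertion of Theorem 4 follows from (8) and (9), using $\frac12\log(1+V)\le1+V/8$ when $P=0$. ∎

### C. Proof of Proposition 1

We have $V(D,\infty)=L(1-e^{-2r/L})\to2r$. Put $r'=\sqrt L$ and $D'=Le^{-2r'/L}$. By Theorem 3, distortion $D'$ is attained by a binary code of length $r'(1+o(1))$.

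Use this code with probability
$$\frac{L-D}{L-D'}=\frac r{r'}(1+o(1)),$$
the choice being made by the common randomness. Otherwise send the empty string and output zero. The distortion is at most $D$, and the expected length tends to $r$. The lower bound in (1) gives $R^o(D,\infty)\ge r$. ∎
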